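# The Worst-Case Complexity of the Hotta–Inaba–Yoshise Smoothing Method for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hotta, Inaba and Yoshise bounded the number of Newton iterations of their smoothing method for strictly feasible monotone linear complementarity problems by $O\big(n(\bar\gamma/\epsilon)^6\log(n\bar\gamma^2/\epsilon^2)\big)$. Here $\epsilon$ is the tolerance and $\bar\gamma$ measures the size of the problem. We show that, with their explicit step size, the worst case over problems with $\bar\gamma\le\gamma$ and initial residual at most $\sqrt n\,\gamma$ is
$$\Theta\big(n(\gamma/\epsilon)^5\big),$$
provided that $n$ and $\gamma/(n^{3/2}\epsilon)$ exceed an absolute constant. Thus one power and the logarithm can be removed from their bound, and nothing more. The lower bound is attained by linear programs, depending on $\epsilon$, started on the central path. We also determine the dependence on the initial smoothing parameter over a wide range, up to a logarithm. The fifth power is caused by the long predictor step, and it disappears when the smoothing parameter is reduced by a fraction of at most $1/(4\sqrt n)$ at a time.

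## 1 Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $(x,y)$ with
$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0 .$$
We work under the following condition.

**Condition 1.1.** (i) *$z^TMz\ge0$ for all $z\in\mathbb R^n$.*

(ii) *There is a point $(\mathring x,\mathring y)>0$ with $\mathring y=M\mathring x+q$.*

Smoothing methods, which go back to Chen and Harker [3], apply Newton's method to the vector $\Phi(\mu,x,y)$ of Chen–Harker–Kanzow–Smale (CHKS) functions
$$\Phi_i=x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2}$$
while driving $\mu$ to zero. The method of Hotta, Inaba and Yoshise [6] alternates between two tasks. Damped *corrector* steps bring $\|\Phi\|$ below $\epsilon$, and then one full *predictor* step halves $\mu$. The bound quoted in the abstract is Theorem 4.3 of [6], in which
$$\bar\gamma=\frac{n\mu_0^2+(\mathring x+\frac\epsilon2\mathbf 1)^T(\mathring y+\frac\epsilon2\mathbf 1)}{\min_i\{\mathring x_i,\mathring y_i\}}\tag{1}$$
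and $\mu_0$ is the initial value of $\mu$.

Better bounds have been obtained for other algorithms. Hotta and Yoshise [7] use a narrower neighborhood. Burke and Xu [2] give bounds in terms of condition numbers of a $P$-matrix. Xu and Burke [10] obtain a polynomial method by keeping the iterates positive. Dai, Diao, Liu and Zhang [4] recently gave a polynomial smoothing method for symmetric cone programming, and they still quote the exponent 6 for [6]. Lower bounds are known for interior point methods [1, 5], but we know of none for the method of [6].

The purpose of this paper is to determine its complexity. Let $W$ be the largest number of Newton iterations over all LCPs of order $n$ that satisfy Condition 1.1 with $\bar\gamma\le\gamma$, and over all initial points with $\|\Phi(\mu_0,x^0,y^0)\|\le\sqrt n\,\gamma$. Put
$$\chi:=\min\Big\{\frac\gamma\epsilon,\ \frac{\gamma^2}{n\mu_0^2}\Big\}.$$
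We prove that there is an absolute constant $C$ such that, in the range
$$n\ge C,\qquad 2\epsilon\le\mu_0\le\frac{\gamma}{Cn^{3/2}},\tag{2}$$
we have
$$\frac1C\,n\chi^2\Big(\frac\gamma\epsilon\Big)^3\ \le\ W\ \le\ C\Big(n\chi^2+\log\frac\gamma\epsilon\Big)\Big(\frac\gamma\epsilon\Big)^3 .\tag{3}$$
In particular, $W=\Theta(n\gamma^5/\epsilon^5)$ in the part of this range where $\mu_0^2\le\gamma\epsilon/n$. When $\mu_0^2\ge C\gamma\epsilon$, a single problem attains the lower bound in (3) from *every* admissible $x^0$.

The lower bound comes from the predictor, whose result is accepted without any test. It can leave the nonnegative orthant by a distance of order $\sqrt n\,\gamma$, however small $\mu$ is. On the way back, the correctors must raise one variable to order $\sqrt n\,\gamma\chi$, far beyond the bound $\gamma$ that holds near the central path. If the overshoot happens at the last predictor, the algorithm stops at a point far from feasible.

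The upper bound also fills a gap in the discussion paper [6]. Its theorem is stated with the number (1), which bounds points of residual $\epsilon$, whereas its proof uses the corresponding number for a much larger residual. Some restriction on the initial residual is needed as well, since a corrector moves the point by at most $\mu$.

Two of our tools come from interior point theory. Repeated redundant constraints were used to steer the central path by Deza, Nematollahi and Terlaky [5]. The vector $d$ of Proposition 3.2 corresponds to the log-domain Newton direction of Permenter [9], and the case $\theta=1$ of the identity (7) appears in Lemma 3.3 of that paper.

Section 2 recalls the algorithm, and Section 3 describes its two kinds of steps. Sections 4 and 5 prove the upper and lower bounds. Section 6 compares the results with interior point methods and states their limits.

Products and quotients of vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write $A\lesssim B$ or $A=O(B)$ for an inequality that holds up to an absolute constant factor.

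## 2 The smoothing algorithm

All points $(x,y)$ below satisfy $y=Mx+q$. For a point at *level* $\mu>0$, define
$$r:=-\tfrac12\Phi(\mu,x,y),\quad \rho:=\|r\|,\quad u:=x+r,\quad v:=y+r,\quad s:=u+v .$$
Then $r_i$ is the unique number for which $x_i+r_i$ and $y_i+r_i$ are positive with product $\mu^2$. Hence
$$u_iv_i=\mu^2,\qquad s_i=\sqrt{(x_i-y_i)^2+4\mu^2}\ge2\mu .$$

The Newton systems below are (16)–(17) of [6], and the step size is (9) of [6]. We allow a parameter $t\in(0,1/2]$, which is $1-\sigma_\mu$ in the notation of [6]. The algorithm of [6] is the case $t=1/2$.

**Algorithm.**

**Step 0:** Choose $x^0$ and $\mu_0>0$ with $\mu_0^2>x_i^0y_i^0$ for all $i$. Set $(\mu,x,y):=(\mu_0,x^0,y^0)$.

**Step 1:** If $\mu<\epsilon$, stop.

**Step 1.1 (correctors):** While $\rho\ge\epsilon/2$, compute $\Delta=(\Delta x,\Delta y)$ from
$$\Delta y=M\Delta x,\qquad v\Delta x+u\Delta y=sr,\tag{4}$$
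and add $\theta\Delta$ to $(x,y)$, where
$$\theta:=\min\{1,\ \mu\rho/\|\Delta\|^2\}.\tag{5}$$

**Step 1.2 (predictor):** Compute $\Delta$ from
$$\Delta y=M\Delta x,\qquad v\Delta x+u\Delta y=-2t\mu^2\mathbf 1 .\tag{6}$$
Add $\Delta$ to $(x,y)$, replace $\mu$ by $(1-t)\mu$, and go to Step 1.

Both systems have unique solutions because $M$ is monotone. Step 0 gives $r>0$, and Propositions 3.2 and 3.4 show that $r\ge0$ is preserved.

We use one standard fact [8]. Under Condition 1.1, for each $\mu>0$ there is a unique point $(x(\mu),y(\mu))>0$ with $x_i(\mu)y_i(\mu)=\mu^2$ for all $i$. These points form the central path.

## 3 Some properties of the Newton steps

In this section and the next, Condition 1.1 holds, $\epsilon\le\mu_0$ and $\bar\gamma\le\gamma$. All points have level $\mu\le\mu_0$ and satisfy $r\ge0$. Our potential function is
$$H:=n\mu^2-x^Ty=r^Ts-\rho^2 .$$

The first proposition concerns a single coordinate.

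**Proposition 3.1.** *Let $u,v>0$ be numbers with $uv=\mu^2$, let $s=u+v$, and let $\delta\in\mathbb R$. Let $e=e(u,v,\delta)$ be the number for which $u(1+\delta)+e$ and $v(1-\delta)+e$ are positive with product $\mu^2$. Then*
$$\frac{\mu^2\delta^2}{(1+2|\delta|)s}\le e\le|\delta|s .$$
*If $|\delta|\le1/2$, then $e\le2\mu^2\delta^2/s\le\mu\delta^2$.*

*Proof:* If $e<0$, then $u(1+\delta)$ and $v(1-\delta)$ would have product greater than $\mu^2$, which is false. If $e>|\delta|s$, the two factors would exceed $u$ and $v$. Hence $0\le e\le|\delta|s$. Expanding the product gives
$$e\,\{e+u(1+\delta)+v(1-\delta)\}=\mu^2\delta^2,$$
and the term in braces lies between $(1-|\delta|)s$ and $(1+2|\delta|)s$. ■

**Proposition 3.2.** *The solution of (4) has the form $\Delta x=r+ud$, $\Delta y=r-vd$. Mark values after the corrector step by $+$.*

(i) *$\|sd\|\le\|\Delta\|$, $\ \theta\|\Delta\|\le\mu$, and $\theta|d_i|\le1/2$.*

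(ii) *$r^+=(1-\theta)r+e$ and $v^+=v(\mathbf 1-\theta d)+e$, where*
$$0\le e_i\le\frac{2\mu^2\theta^2d_i^2}{s_i},\qquad \sum_is_i^3e_i\le2\theta\mu^3\rho,\qquad\|e\|\le\frac{\theta\rho}4 .$$
*In particular, $(1-\theta)\rho\le\rho^+\le(1-3\theta/4)\rho$.*

(iii) *$H^+\ge(1-\theta)H+\theta\mu^2\|d\|^2$.*

*Proof:* Define $d:=(\Delta x-r)/u$. Then (4) gives $\Delta y=r-vd$.

(i): The first inequality follows from $sd=\Delta x-\Delta y$ and $\Delta x^T\Delta y\ge0$. By (4), $r_i$ is a convex combination of $\Delta x_i$ and $\Delta y_i$, so $\rho\le\|\Delta\|$. Now (5) gives $\theta\|\Delta\|\le\mu$, and $s_i\ge2\mu$ gives the last inequality.

(ii): We have $x^+=u(\mathbf 1+\theta d)-(1-\theta)r$ and $y^+=v(\mathbf 1-\theta d)-(1-\theta)r$. Thus $e_i=e(u_i,v_i,\theta d_i)$. Apply Proposition 3.1 together with $\theta^2\|sd\|^2\le\theta\mu\rho$ and $s_i\ge2\mu$.

(iii): Since $(x+\Delta x)^T(y+\Delta y)=\mu^2(n-\|d\|^2)$, expansion gives
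$$H^+=(1-\theta)H+\theta\mu^2\|d\|^2+\theta(1-\theta)\Delta x^T\Delta y,\tag{7}$$
and the last term is nonnegative. ■

The next proposition refines the boundedness argument in Proposition 3.1 of [6]. Its bound grows only linearly in $\rho$ when $H\ge0$.

**Proposition 3.3.** *We have $\gamma\ge2n\mu_0$. With $H_-:=\max\{0,-H\}$, the following hold.*

(i) *$\|s\|_1\le\gamma$ if $\rho\le\epsilon/2$.*

(ii) *$\|s\|_1\le\gamma+2\chi\rho+\gamma H_-/(n\mu_0^2)$.*

(iii) *$-\rho^2\le H\le\gamma\rho$.*

*Proof:* Let $m:=\min_i\{\mathring x_i,\mathring y_i\}$ and $S:=\|\mathring x+\mathring y\|_1$. By (1),
$$m\gamma\ge n\mu_0^2+\mathring x^T\mathring y+\epsilon S/2+n\epsilon^2/4 .\tag{8}$$
Since $\mathring x^T\mathring y\ge mS/2\ge nm^2$, this gives
$$\gamma\ge2n\mu_0,\qquad S\le2\gamma,\qquad 1/m\le\gamma/(n\mu_0^2),\qquad S/m\le2\gamma/\epsilon .$$
Hence $S/m\le2\chi$. From $(x-\mathring x)^T(y-\mathring y)\ge0$ we obtain
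$$m\|s\|_1\le\mathring y^Tu+\mathring x^Tv\le n\mu_0^2+\mathring x^T\mathring y+\rho S+H_- .$$
This proves (ii). As $H=r^Ts-\rho^2\ge-\rho^2$, comparison with (8) proves (i).

For the upper bound in (iii), let $(x^*,y^*)=(x(\mu),y(\mu))$. By monotonicity and $u_iy_i^*+v_ix_i^*\ge2\mu^2$,
$$x^Ty\ge u^Ty^*+v^Tx^*-r^T(x^*+y^*)-n\mu^2\ge n\mu^2-r^T(x^*+y^*).$$
Part (i) gives $\|x^*+y^*\|_1\le\gamma$. ■

**Proposition 3.4.** *Consider a predictor step, and mark values before it by a bar. Then $r=\bar r+e$, where*
$$e_i=e\big((1-t)\bar u_i,(1-t)\bar v_i,\delta_i\big),\qquad\delta:=\frac{\Delta x/\bar u+t\mathbf 1}{1-t}.$$
*Moreover,*
$$\rho\le\epsilon/2+t\sqrt n\,\gamma\le\sqrt n\,\gamma,\qquad H\ge-\sqrt n\,\gamma\epsilon/2 .$$
*If $t\le1/(4\sqrt n)$, then $\rho\le\epsilon/2+\mu/4$.*

*Proof:* By (6), we can write $\Delta x=t\bar u(g-\mathbf 1)$ and $\Delta y=-t\bar v(g+\mathbf 1)$. Monotonicity gives $\|g\|^2\le n$. We have $\delta=tg/(1-t)$ and
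$$x=(1-t)\bar u(\mathbf 1+\delta)-\bar r,\qquad y=(1-t)\bar v(\mathbf 1-\delta)-\bar r .$$
This proves the formula for $r$. Proposition 3.1 gives $e_i\le t|g_i|\bar s_i$, and $\|\bar s\|_1\le\gamma$ because $\bar\rho<\epsilon/2$. The first bound on $\rho$ follows. Also,
$$H=\mu^2\|\delta\|^2+\bar r^T\{(1-t)\bar s+t(\bar u-\bar v)g\}-\bar\rho^2\ge-\bar\rho\,(t\sqrt n\,\gamma+\bar\rho).$$
Finally, if $t\le1/(4\sqrt n)$, then $\|\delta\|\le1/2$, and so $\|e\|\le\mu\|\delta\|^2\le\mu/4$. ■

## 4 An upper bound on the number of iterations

Consider one execution of Step 1.1, with iterates indexed by $p=0,1,\dots$. Let $\beta$ be the value of $\rho$ on entry. By Proposition 3.2(ii),
$$\pi_p:=\prod_{l<p}(1-\theta_l)\le\rho_p/\beta .\tag{9}$$

**Lemma 4.1.** *Suppose that Step 1.1 is entered at level $\mu$ with $\beta\ge\epsilon/2$ and $H\ge-h$, where $h\ge0$. Put $J:=1+\log_2(2\beta/\epsilon)$. Then the number of correctors is*
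$$\lesssim\frac{\gamma+h/\beta}{\mu^3}\Big\{\gamma^2J+\chi^2\beta^2+\Big(\frac{\gamma h}{n\mu_0^2}\Big)^2\Big\}.\tag{10}$$

*Proof:* Let $\varrho=2^{-j}\beta$. Phase $j$ consists of the steps that start with $\rho\in(\varrho/2,\varrho]$. At most $J$ phases are nonempty.

Consider the first $N$ steps of phase $j$. All but the last of them end with $\rho>\varrho/2$. Hence Proposition 3.2(ii) gives
$$\sum\theta_p\le1+\tfrac43\ln2<2 .$$
Proposition 3.2(iii) and (9) give $H_p\ge-\pi_ph\ge-h\varrho/\beta$, while $H_p\le\gamma\varrho$ by Proposition 3.3(iii). Therefore
$$\mu^2\sum\theta_p\|d^p\|^2\le\sum(H_{p+1}-H_p+\theta_pH_p)\le(3\gamma+h/\beta)\varrho .$$
By Proposition 3.3(ii), throughout the phase
$$\|s\|_\infty\le\Gamma_j:=\gamma+2^{-j}\Big(2\chi\beta+\frac{\gamma h}{n\mu_0^2}\Big),$$
and so $\|\Delta\|^2\le4\varrho^2+2\Gamma_j^2\|d\|^2$.

At most one of the $N$ steps has $\theta=1$. Each of the others has $\theta\|\Delta\|^2=\mu\rho>\mu\varrho/2$. Thus
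$$(N-1)\frac{\mu\varrho}2\le8\varrho^2+\frac{2\Gamma_j^2(3\gamma+h/\beta)\varrho}{\mu^2}.$$
Summing the resulting bounds over $j$ gives (10) plus $O(J+\beta/\mu)$. The latter term is absorbed because $\mu\le\gamma$ and $\chi\ge1$. ■

**Theorem 4.2.** *Suppose that Condition 1.1 holds, $\epsilon\le\mu_0$ and $\bar\gamma\le\gamma$.*

(i) *If $t=1/2$ and $\|\Phi(\mu_0,x^0,y^0)\|\le\sqrt n\,\gamma$, the number of Newton iterations is*
$$\lesssim\Big(n\chi^2+\log\frac\gamma\epsilon\Big)\Big(\frac\gamma\epsilon\Big)^3\lesssim n\Big(\frac\gamma\epsilon\Big)^5 .$$

(ii) *If $t\le1/(4\sqrt n)$ and $\|\Phi(\mu_0,x^0,y^0)\|\le\mu_0$, it is $\lesssim t^{-1}(\gamma/\epsilon)^3$.*

*Proof:* (i): Step 0 gives $H>0$. With Proposition 3.4, it follows that every execution of Step 1.1 has $\beta\le\sqrt n\,\gamma$ and admits $h=\sqrt n\,\gamma\epsilon/2$. We may assume $\beta\ge\epsilon/2$.

From $2n\epsilon\le2n\mu_0\le\gamma$ we get $J\lesssim\log(\gamma/\epsilon)$ and $\gamma\epsilon/\mu_0^2\le\chi$. Using also $1\le J\le4\beta/\epsilon$, we find
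$$\frac h\beta\le\frac{Jh}\beta\le2\sqrt n\,\gamma,\qquad h\beta\le n\gamma^3,\qquad\frac{\gamma h}{n\mu_0^2}\le\frac{\gamma\chi}{\sqrt n}.$$
So (10) is $\lesssim(n\chi^2+\log(\gamma/\epsilon))(\gamma/\mu)^3$, which also covers the one predictor at this level. Sum over the levels $\mu=2^{-k}\mu_0\ge\epsilon$.

(ii): Now $\beta\le\mu$ by Proposition 3.4, and we may take $h=\beta^2$. Then (10) is $\lesssim\gamma^3/(\epsilon^2\mu)$. The sum of $1/\mu$ over the levels $\mu\ge\epsilon$ is at most $1/(t\epsilon)$. ■

## 5 A matching lower bound

### The example

The example is a direct sum of blocks. Each block is the optimality system of a linear program in one variable,
$$\text{minimize } c\,\xi\quad\text{subject to}\quad\sigma_i:=a_i(\xi-b_i)\ge0\quad(i=0,1,\dots),$$
with $(a_0,b_0)=(1,0)$. The multipliers $\lambda_i$ satisfy $\sum_ia_i\lambda_i=c$. Taking $(x_0,y_0)=(\sigma_0,\lambda_0)$ and $(x_i,y_i)=(\lambda_i,\sigma_i)$ for $i\ge1$ gives an LCP with a skew-symmetric matrix.

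The formulas of Section 3 are symmetric in $x_i$ and $y_i$. We may therefore write $u_i=\sigma_i+r_i$ and $v_i=\lambda_i+r_i$ for every $i$. Within a block, put
$$w_i:=\frac{u_i}{a_i}=\xi-b_i+\frac{r_i}{a_i},\qquad F:=\sum_i\frac1{w_i},\qquad Q:=\sum_i\frac1{w_i^2},\qquad E:=\frac1{\mu^2}\sum_ia_ir_i .$$
Since $a_iv_i=\mu^2/w_i$, the equation $\sum a_i\lambda_i=c$ reads
$$F=c/\mu^2+E .\tag{11}$$

The Newton systems split into blocks, and $\sum a_i\Delta\lambda_i=0$ in each block. For the predictor, with $\alpha_i:=\Delta\xi/w_i$, this gives
$$\Delta\xi=-\frac{2tF}Q,\qquad\sigma_i^+=u_i(1+\alpha_i)-r_i,\qquad\lambda_i^+=v_i(1-2t-\alpha_i)-r_i .\tag{12}$$
For the corrector, with $\hat\xi:=\xi+\Delta\xi$, it gives
$$1+d_i=\frac{\hat\xi-b_i}{w_i},\qquad Q\hat\xi=\sum_i\frac{b_i}{w_i^2}+2F-\frac c{\mu^2}.\tag{13}$$

Let $K$ be a sufficiently large absolute constant. Until Theorem 5.5, the constants in $\lesssim$ and $O(\cdot)$ do not depend on $K$. Assume that
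$$n\ge(22K)^2,\qquad\epsilon\le\mu_*\le\mu_0\le K^{-3}n^{-3/2},\tag{14}$$
where $\mu_*$ is the level at which the predictor will overshoot. Put
$$\kappa:=\max\{K^2\mu_*,\ n\mu_0^2\}\le1/n .$$
Choose an integer $D\in[\sqrt n/K-2,\ \sqrt n/K]$ such that $n-3-D^2$ is even. Then $D\ge20$ and $D\ge\sqrt n/(2K)$.

The *main block* has cost $c=(D+\frac12)\mu_*^2$ and the following constraints.

| index | constraint | $(a_i,b_i)$ |
|---|---|---|
| $0$ | $\xi\ge0$ | $(1,\,0)$ |
| $1$ | $\kappa(\xi-1)\ge0$ | $(\kappa,\,1)$ |
| $2$ | $3-\xi\ge0$ | $(-1,\,3)$ |
| $j=3,\dots,D^2+2$ | $D^{-3}(\xi+D-2)\ge0$ | $(D^{-3},\,2-D)$ |

The remaining coordinates form $(n-3-D^2)/2\ge n/3$ *auxiliary blocks*. Each has cost $\mu_*$ and the two constraints $\xi\ge0$ and $2/n-\xi\ge0$.

The constraints $j\ge3$ cause the overshoot, and the small coefficient $\kappa$ makes the return slow. The auxiliary blocks force accurate centering of the main block at all earlier levels. Except in Lemma 5.1, indices and the symbols $\xi,c,F,Q,E$ refer to the main block. The numbers $\rho,\beta,\theta$ and $\|\Delta\|$ refer to the whole problem.

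We first check that
$$\bar\gamma\le16 .\tag{15}$$
In the main block take $\xi=2$ and $\lambda_i=\kappa$ for $i\ne2$. Since $c\le\kappa/D$, we get $\lambda_2=\kappa(1+\kappa+1/D)-c\in[\kappa,2\kappa]$. In each auxiliary block take both slacks equal to $1/n$, with multipliers $\kappa+\mu_*$ and $\kappa$. The smallest coordinate of this point is $\kappa$, all multipliers are at most $2\kappa$, and the slacks sum to at most $5+\kappa$. Thus (1) is at most $1+6\cdot\frac52=16$.

In the main block, $w_2<0$ and all other $w_i$ are positive. For $j\ge3$ we have $w_j=D+\xi-2+D^3r_j$, and $\sum_{j\ge3}r_j\le D\rho$. Hence, for $-1\le\xi\le4$,
$$\sum_{j\ge3}\frac1{w_j}=\frac{D^2}{D+\xi-2}+O(D^2\rho),\qquad\sum_{j\ge3}\frac1{w_j^2}=\frac{D^2}{(D+\xi-2)^2}+O(D\rho).\tag{16}$$

Call a point *good* if $r\ge0$, $\rho<\epsilon/2$ and $|E|\le\eta:=K^{-1/4}$.

### The levels above $\mu_*$

**Lemma 5.1.** *Let $t=1/2$, and consider a predictor from a level $\bar\mu\in[\mu_*,\mu_0]$. In each auxiliary block, the increments $e_0,e_1$ of $r$ satisfy $\mu_*\lesssim\max\{e_0,e_1\}\le\bar\mu$.*

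*Proof:* Before the step, $v_0-v_1=\mu_*+r_0-r_1\in[\mu_*/2,3\mu_*/2]$. Thus $\nu:=u_0/u_1=v_1/v_0$ lies in $(0,1)$. As $u_0+u_1\ge2/n$, we have $u_1\ge1/n\ge\bar\mu\ge v_1$. By (12),
$$\alpha_0=-\frac{1-\nu}{1+\nu^2}\in(-1,0),\qquad\alpha_1=\frac{\nu(1-\nu)}{1+\nu^2}\in(0,\tfrac14).$$
The numbers $u_i(1+\alpha_i)$ and $-v_i\alpha_i$ are all at least $-\bar\mu/4$. This gives $e_i\le\bar\mu$.

In Proposition 3.4 we have $\delta_i=1+2\alpha_i$, so $|\delta_i|\le3/2$. Proposition 3.1 then gives $e_i\ge\delta_i^2\min\{u_i,v_i\}/16$. If $\nu\ge1/4$, then $\delta_1\ge1$ and $u_1\ge v_1\ge\mu_*/8$. If $\nu<1/4$, then $\delta_0\le-2/5$ and $\mu_*/2\le v_0\le2\mu_*$, whence $u_0\ge\mu_*/2$. ■

**Lemma 5.2.** *Let $t=1/2$ and $\mu_*\le\mu\le\mu_0/2$. If a predictor starts from a good point at level $2\mu$, the next execution of Step 1.1 ends at a good point at level $\mu$.*

*Proof:* We first examine the predictor. At the good point, (11) gives $-1\le F\le D/4+1$. Since $w_0>0>w_2$, we have $-\epsilon<\xi<3+\epsilon$, and (16) gives $\sum_{j\ge3}1/w_j\ge D-2$. Therefore
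$$1/|w_2|\ge D-2-F\ge3D/4-3\ge\max\{12,\ 2|F|\}.$$
It follows that $\xi\ge35/12$, $\ w_0,w_1\ge1$, $\ w_j\ge D$, and $1/|w_2|\le D+3$. By (12), $|\Delta\xi|\le|F|w_2^2\le|w_2|/2$. Hence $|\alpha_i|\le1/2$ for all $i$.

Consequently $u_i^+=u_i(1+\alpha_i)+e_i\ge u_i/2$. This gives $v_i^+\le v_i/2$ and
$$e_i=v_i^++v_i\alpha_i\le v_i=4\mu^2/|a_iw_i| .$$
Thus $e_1\le4\mu^2/\kappa$, and $e_i\lesssim D^2\mu^2\le\mu$ for $i\neq 1$. The new value of $\xi$ exceeds $2$. Together with Lemma 5.1, these facts show that on entry to Step 1.1,
$$-2D-6\le F\le D+2,\qquad r_1\le\frac\epsilon2+\frac{4\mu^2}\kappa,\qquad\sqrt n\,\mu_*\lesssim\beta\le\frac{4\mu^2}\kappa+O(\sqrt n\,\mu)\le1 .\tag{17}$$

For the correctors we distinguish two cases.

- *Case A: $\mu\le\kappa/\sqrt K$.* Let $I$ contain all indices of the main block. On entry, $r_1\le2\mu$.
- *Case B: $\mu>\kappa/\sqrt K$.* Let $I$ contain all of them except $1$. Here $\kappa\epsilon/\mu^2\le1/K$. So the omitted term $\kappa r_1/\mu^2$ of $E$ is at most $5$ on entry and at most $1/K$ on exit. In between, it is at most $\kappa\beta/\mu^2\lesssim\sqrt{nK}$.

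Let $E^I:=\mu^{-2}\sum_{i\in I}a_ir_i$. In both cases its value on entry satisfies $|E^I_0|\lesssim D$. We prove by induction that
$$|E^I_p-\pi_pE^I_0|\le K^{-1/2},\qquad\text{and in Case A also }r_1\le2\mu .\tag{18}$$
By Proposition 3.2(ii), it suffices to show that a step from a point satisfying (18) has
$$\sum_{i\in I}|a_i|e_i\le\theta\mu^2K^{-1/2},\qquad\text{and in Case A also }e_1\le\theta\mu .\tag{19}$$

At such a point, $|F|\lesssim\sqrt{nK}$ by (11). Also $\xi>-r_0\ge-1$, so $w_j\ge D-3$ for $j\ge3$. If $|w_2|\ge1$, then $1/w_0\le|F|+1$. If $|w_2|<1$, then $\xi>2$ and $1/|w_2|\le|F|+D+2$. In either event,
$$\frac{|a_i|}{s_i^3}\le\frac1{a_i^2|w_i|^3}\lesssim(nK)^{3/2}\qquad(i\ne1).$$
Proposition 3.2(ii) and (14) now give
$$\sum_{i\ne1}|a_i|e_i\lesssim\theta\mu^3(nK)^{3/2}\le\theta\mu^2K^{-3/2}.$$
This proves (19) in Case B.

In Case A we must also bound $e_1$. By (11), (17) and (18),
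$$F\le(1-\pi_p)\,c/\mu^2+\pi_p(D+2)+1\le D+3 .$$
Moreover $D^2\rho\lesssim n^{3/2}\mu\le K^{-3}$. If $w_1\le1$, then $\xi\le2$ and $|w_2|\ge1$, and (16) gives $\sum_{j\ge3}1/w_j\ge D-1$. This forces $1/w_1\le5$. So $w_1\ge1/5$ in any event.

Since $d_1=(\Delta\xi-r_1/\kappa)/w_1$, it follows that
$$\theta^2d_1^2\lesssim\theta\mu\rho+\theta\mu^2/\kappa^2\lesssim\theta/K .$$
As $s_1\ge\max\{\kappa/5,2\mu\}$, we obtain $\kappa e_1\lesssim\theta\mu^2/K$ and $e_1\lesssim\theta\mu/K$. This proves (19), and hence (18).

On exit, (9) and (17) give $\pi_p\le\epsilon/(2\beta)\lesssim1/\sqrt n\le1/(KD)$. Therefore $|E|\lesssim K^{-1/2}$, and the point is good. ■

### The overshoot and the return

**Lemma 5.3.** *Let $10/D\le t\le1/2$. A good point at level $\mu_*$ has $\xi=2+O(\eta)$. The predictor moves it to $\xi=-\omega$, where*
$$3<tD/3\le\omega\le2tD/3 .$$

*Proof:* Keep $r$ fixed and regard $F$ as a function of $\xi$. It is decreasing on the interval where the $w_i$ keep their signs, and this interval contains $(1,3)$. By (16) and $r_1/\kappa\le K^{-2}$, on $[3/2,5/2]$ it differs by $O(K^{-2})$ from
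$$f(\xi)=\frac1\xi+\frac1{\xi-1}-\frac1{3-\xi}+\frac{D^2}{D+\xi-2}.$$
We have $f(2)=D+\frac12=c/\mu_*^2$ and $f'\le-1$. Hence (11) gives $\xi=2+O(\eta)$, and then $Q=\frac{13}4+O(\eta)$. By (12),
$$\omega=\tfrac8{13}\,t\,(D+\tfrac12)(1+O(\eta))-2 .$$
The bounds follow from $tD\ge10$ and $D\ge20$. ■

**Lemma 5.4.** *In the situation of Lemma 5.3, suppose that $\mu:=(1-t)\mu_*\ge\epsilon$. Then the next execution of Step 1.1 takes $\gtrsim\omega^2/(K\kappa^2\mu^3)$ steps.*

*Proof:* For $i=0,1$, put $\Lambda_i:=a_iv_i=\mu^2/w_i$. We show that $\Lambda_1$ must rise from below $\omega/12$ to above $\omega/3$, and that it can only do so in very small increments.

*The state on entry.* Proposition 3.4 and (15) give $\beta\lesssim K\omega$. In the predictor, $\alpha_0,\alpha_1<-1$. By (12), the new point has $\sigma_i<\lambda_i$ for $i=0,1$, and hence $u_0,u_1<\mu$. Formula (12) also gives $|\lambda_1|,|\lambda_2|\lesssim\omega\mu_*$. Using $r_0=u_0+\omega$, $\ r_2=v_2-\lambda_2$ and $v_1\le\lambda_1+\beta$, we find
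$$\omega\le r_0\le\omega+\mu,\qquad r_2\lesssim\omega/K,\qquad w_1\le\mu/\kappa\le K^{-2},\qquad\Lambda_1\le\omega/12 .\tag{20}$$
The last inequality holds because $\Lambda_1\lesssim\kappa K\omega$ and $\kappa\le K^{-2}$.

*The direction.* Consider the iterates before the first one with $\Lambda_1>\omega/3$. We claim that at each of them Step 1.1 does not end, and that
$$d_1\le-\frac1{4w_1},\qquad w_1^+\le w_1-\frac\theta6 .\tag{21}$$
Suppose that (21) holds at all earlier iterates. Since $w_1$ stays positive, the earlier step sizes sum to at most $6K^{-2}$. By Proposition 3.2(ii), $r$ has then changed by $O(\beta K^{-2})=O(\omega/K)$ since entry. Thus
$$r_0=\omega(1+O(1/K)),\qquad r_2=O(\omega/K).$$
In particular $\rho>\epsilon/2$, so Step 1.1 continues.

Since $\xi>-r_0\ge-0.35D$, we have $w_j\ge D/2$ for $j\ge3$. Multiplying (11) by $\mu^2$ gives
$$\Lambda_0+\Lambda_1\ge r_0-r_2-2D\mu^2\ge5\omega/6 .$$
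Hence $\Lambda_0\ge\omega/2>\Lambda_1$. It follows that $w_0\le w_1$, $\ w_0\le\mu^2$, $\ \xi<0$ and $|w_2|\ge3$. Since $b_j<0$ for $j\ge3$, (13) yields
$$Q\hat\xi\le\frac1{w_1^2}+\frac13+\frac4{w_0}+4D .$$
As $Q\ge\max\{2/w_1^2,\ 1/w_0^2\}$, we get $\hat\xi\le3/4$. The first part of (21) now follows from (13).

By Proposition 3.2, $v_1^+\ge v_1(1+\theta|d_1|)$ and $\theta|d_1|\le1/2$. Thus $w_1^+\le w_1(1-\frac23\theta|d_1|)$, which gives the second part and completes the induction.

*The number of steps.* The number $v_1$ is a 1-Lipschitz function of $\lambda_1-\sigma_1$. Therefore
$$\Lambda_1^+-\Lambda_1\le\kappa\theta s_1|d_1|\le\kappa\theta\|\Delta\|\le\kappa\mu\min\{1,\ \beta/\|\Delta\|\}.$$
By (21), $\|\Delta\|\ge v_1|d_1|\ge\Lambda_1^2/(4\kappa\mu^2)$. So a step from $\Lambda_1\in[\omega/12,\omega/3]$ increases $\Lambda_1$ by $O(K\kappa^2\mu^3/\omega)$. A step from $\Lambda_1\le\omega/12$ ends with $\Lambda_1\le\omega/6$. Steps of the first kind must therefore increase $\Lambda_1$ by at least $\omega/6$ in total, and the lemma follows. ■

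We can now prove the main result.

**Theorem 5.5.** *There is an absolute constant $C$ with the following property. Let $n,\gamma,\mu_0,\epsilon$ satisfy (2). For each of the statements below, there is an LCP of order $n$ with a skew-symmetric matrix, satisfying Condition 1.1 with $\bar\gamma\le\gamma$, for which the statement holds.*

(i) *For $t=1/2$, the algorithm takes at least $C^{-1}n\chi^2(\gamma/\epsilon)^3$ Newton iterations.*

(ii) *For $t=1/2$, the algorithm stops at a point with $\min_ix_i\le-C^{-1}\sqrt n\,\gamma$.*

(iii) *If $\mu_0=2\epsilon$ and $C/\sqrt n\le t\le1/2$, the algorithm takes at least $C^{-1}t^2n(\gamma/\epsilon)^5$ Newton iterations.*

*The initial point may be any point $x(\mu')$ of the central path with $\mu'<\mu_0$ sufficiently close to $\mu_0$. If $\mu_0^2\ge C\gamma\epsilon$, it may be any point allowed by Step 0.*

*Proof:* Multiplying $q,x,y,\mu,\epsilon$ by a common positive factor multiplies $\bar\gamma$ by that factor. It changes neither the step sizes nor the number of iterations. We may therefore assume $\gamma=16$. Fix $K$ so that the lemmas hold, and take $C$ large in terms of $K$. Then (14) holds for every $\mu_*\in[\epsilon,\mu_0]$.

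At the point $x(\mu')$ and level $\mu_0$, we have $0<r_i\le\mu_0-\mu'$. This point is good when $\mu'$ is close to $\mu_0$. If instead $\mu_0^2\ge C\gamma\epsilon$, then from any initial point the first execution of Step 1.1 ends with
$$|E|\le\|a\|\rho/\mu_0^2\le\epsilon/\mu_0^2\le\eta .$$
In both cases, the first predictor starts from a good point.

(i): Let $\mu_*$ be the member of the sequence $2^{-k}\mu_0$ in $[2\epsilon,4\epsilon)$. By Lemma 5.2, the predictor at level $\mu_*$ starts from a good point. By Lemmas 5.3 and 5.4, the next execution of Step 1.1 takes $\gtrsim D^2/(K\kappa^2\epsilon^3)$ steps. It remains to note that $D\ge\sqrt n/(2K)$ and $1/\kappa\ge\chi/(256K^2)$.

(ii): Let $\mu_*$ be the member of the same sequence in $[\epsilon,2\epsilon)$. By Lemmas 5.2 and 5.3, the predictor at this level gives $\xi\le-D/6$. The algorithm then stops.

(iii): Take $\mu_*=\mu_0$, so that $\kappa=2K^2\epsilon$. Since $t\ge10/D$, Lemmas 5.3 and 5.4 apply to the first predictor. ■

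Theorems 4.2(i) and 5.5(i) together prove (3).

## 6 Concluding remarks

The predictor at level $\mu$ is an interior point direction taken at a center of a perturbed problem, as observed in [6]. Theorems 4.2(ii) and 5.5(iii) show that the step length $t\asymp1/\sqrt n$ of short-step interior point methods is also a threshold here. Fix $t$ and a large $n$, and consider initial residuals at most $\mu_0$. The worst-case exponent of $\gamma/\epsilon$ is at most 3 for $t\le1/(4\sqrt n)$, and at least 5 for $C/\sqrt n\le t\le1/2$.

Proposition 3.4 and Theorem 5.5(ii) show that, for $t=1/2$ and in the range (2), the largest residual after a predictor is $\Theta(\sqrt n\,\gamma)$. This replaces the estimate $6n\bar\gamma^2/\mu$ in Lemma 4.2 of [6]. It also shows that the algorithm should return the point preceding its last predictor, which has $\|\Phi\|<\epsilon$ and $\mu<2\epsilon$.

The results have three limits. First, the lower bounds on the iteration count concern the explicit step size (5). Their proofs apply to any shorter positive steps, but not to the longer steps that the line search suggested in [6] may take. Second, the hard problem depends on $\epsilon$, so (3) does not describe the behavior of one fixed problem as $\epsilon\to0$. Third, the two sides of (3) agree up to a constant when $n\chi^2\ge\log(\gamma/\epsilon)$, which includes the worst choice of $\mu_0$. In the remaining case we do not know whether the logarithm is needed.

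## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

[2] J. Burke and S. Xu. Complexity of a noninterior path-following method for the linear complementarity problem. *Journal of Optimization Theory and Applications*, 112:53–76, 2002.

[3] B. Chen and P. T. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM Journal on Matrix Analysis and Applications*, 14:1168–1190, 1993.

[4] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376, 2026.

[5] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

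[6] K. Hotta, M. Inaba and A. Yoshise. A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems. Discussion Paper 807, Institute of Policy and Planning Sciences, University of Tsukuba, 1998.

[7] K. Hotta and A. Yoshise. A complexity bound of a predictor-corrector smoothing method using CHKS-functions for monotone LCP. Discussion Paper 873, Institute of Policy and Planning Sciences, University of Tsukuba, 2000.

[8] M. Kojima, N. Megiddo, T. Noma and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, 1991.

[9] F. Permenter. Log-domain interior-point methods for convex quadratic programming. arXiv:2212.02294, 2022.

[10] S. Xu and J. V. Burke. A polynomial time interior-point path-following algorithm for LCP based on Chen–Harker–Kanzow smoothing techniques. *Mathematical Programming*, 86:91–103, 1999.
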